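\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\myspan}{span}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\title{Plane Rotations and a Short Proof of the Convergence of Riemannian Steepest Descent for the Symmetric Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
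Alimisis and Vandereycken showed that the block Rayleigh quotient is weakly-strongly convex on the Grassmann manifold, and deduced exponential convergence of steepest descent from every subspace at distance less than $\pi/2$ from a leading eigenspace with positive eigengap. We give a short proof of both results, with the same hypotheses and constants, and of their algebraic rate without a gap. The proof consists of differentiating a sum of squared sines and a product of two matrix exponentials. It needs no curvature comparison, CS decomposition or Riemannian Hessian. As a supplement, we show that the same step sizes keep the largest principal angle at or below its initial value, which extends the rates to almost every initial subspace.
\end{abstract}

\paragraph{Keywords:} Symmetric eigenvalue problem, Grassmann manifold, Steepest descent, Principal angles, Weak-strong convexity

\section{Introduction}

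Let $A\in\R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, not all equal. Fix $1\le k<n$ and put
\[
 \delta:=\lambda_k-\lambda_{k+1}\ge0,\qquad \gamma:=2(\lambda_1-\lambda_n)>0,\qquad c_Q:=4/\pi^2 .
\]
Let $\cV$ be the span of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$. If $\delta=0$, any such choice is allowed. By Ky Fan's theorem, $\cV$ minimizes the block Rayleigh quotient
\[
 f(\cX)=-\Tr(X^TAX),\qquad \cX=\myspan(X),\quad X^TX=I_k,
\]
over the Grassmann manifold $\Gr(n,k)$ of $k$-dimensional subspaces of $\R^n$. Write $f^*=f(\cV)$. Riemannian steepest descent is the iteration
\begin{equation}\label{eq:sd}
 \cX_{t+1}=\Exp_{\cX_t}\bigl(-\eta_t\grad f(\cX_t)\bigr).
\end{equation}

The main theorem of Alimisis and Vandereycken \cite[Thm.~12]{AV} gives an explicit exponential rate for $\dist(\cX_t,\cV)$ when $\delta>0$ and $\dist(\cX_0,\cV)<\pi/2$.\footnote{Statement numbers refer to the arXiv version of \cite{AV}.} We reprove it as Theorem~\ref{thm:linear}. Its two companions, weak-strong convexity \cite[Thm.~9]{AV} and the gap-free rate \cite[Thm.~14]{AV}, are Theorems~\ref{thm:wsc} and~\ref{thm:gapless} below.

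A geodesic of $\Gr(n,k)$ rotates a subspace at constant speeds in mutually orthogonal planes. We use this in two ways.
\begin{itemize}
\item Along a geodesic that \emph{starts at the minimizer}, $f-f^*$ has the form $h(s)=\sum_j d_j\sin^2(s\theta_j)$ with $d_j\ge\delta$. Quadratic growth can be read from $h(1)$, and weak-quasi-convexity from $h'(1)$.
\item The points $\Exp_\cX(H)$ and $\Exp_\cX(G)$ are joined by undoing one rotation while performing the other. This path has speed at most $\|G-H\|$, whatever the size of $G$ and $H$.
\end{itemize}
The only geometric input is the textbook description of the geodesics of $\Gr(n,k)$, which \cite{AV} also takes as given. Section~\ref{sec:angle} proves an extension and is not needed for the three theorems.

\section{Related work}

For $k=1$, weak-quasi-convexity and quadratic growth of the Rayleigh quotient were used to analyze steepest descent in \cite{ADVA}, following a Euclidean argument found in \cite{BM}. The proof for general $k$ in \cite{AV} has four ingredients:
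\begin{enumerate}
\item[(i)] smoothness, from the Riemannian Hessian and trace inequalities;
\item[(ii)] quadratic growth, from further trace inequalities;
\item[(iii)] weak-quasi-convexity, the longest step, from the CS decomposition, a computation of $\Log_\cX(\cV)$ with a case distinction on block sizes, and Weyl's inequality;
\item[(iv)] a law of cosines, from the sign of the sectional curvature and Toponogov's theorem, together with a spectral-norm bound on the gradient that keeps each step in the injectivity domain.
\end{enumerate}
Later work quotes these convexity results \cite{AVV} or follows the same route for the polar decomposition \cite{AVpolar}. Here (i)--(iii) all come from the scalar formula \eqref{eq:q}, and (iv) is replaced by the product rule. The concluding steps, expanding a square and telescoping, are the usual ones from convex optimization and are taken from \cite{ADVA,AV}.

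Our tools also have precedents. The two identities \eqref{eq:two} are implicit at the end of the matrix computation in \cite[Prop.~8]{AV}, and Wang, Hu and Wai \cite[Lemma~2]{WHW} state the first one in terms of the CS decomposition. The saving comes from treating the second as the derivative of the first. El Hanchi, Erdogdu and Maddison \cite{EEM} already restrict $f$ to geodesics through its minimizer, in order to prove generalized self-concordance for angles below $\pi/4$. The inequality in Lemma~\ref{lem:exp} is known. For groups with a bi-invariant metric its counterpart is called the exponential metric decreasing property \cite{Lar}, and the path in our proof is the classical one behind Duhamel's formula.

The question of controlling the largest principal angle is raised in \cite[\S5.3]{AV} and treated there for sufficiently small, unquantified step sizes. We are not aware of an earlier version of the explicit bound in Proposition~\ref{prop:angle}. Its proof uses the relation between direct rotations and reflections familiar from Davis and Kahan \cite{DK}.

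\section{Geodesics of the Grassmann manifold and the block Rayleigh quotient}

The next three paragraphs recall standard facts; see \cite{BZA,EAS,Wong}. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_2$ for the spectral norm. Matrices representing subspaces have orthonormal columns, and $X_\perp$ represents $\cX^\perp$.

\paragraph{Metric.}
Tangent vectors at $\cX=\myspan(X)$ are the matrices $G\in\R^{n\times k}$ with $X^TG=0$, equipped with the Frobenius inner product. A curve $\myspan(Y(s))$ has speed $\|Y_\perp^T\dot Y\|$, and $\dist$ is the infimum of the lengths of connecting curves.

\paragraph{Geodesics.}
A tangent vector $G$ determines the skew-symmetric matrix $\widehat G:=GX^T-XG^T$, of norm $\sqrt2\,\|G\|$. The geodesic with initial velocity $G$ is
\[
 \Exp_\cX(sG)=e^{s\widehat G}\cX,\qquad s\in\R .
\]
Take an SVD $G=\sum_{j=1}^k\sigma_jz_jw_j^T$ and put $x_j=Xw_j$. If $\sigma_j=0$, let $z_j$ be any unit vector of $\cX^\perp$. Then $\widehat G=\sum_j\sigma_j(z_jx_j^T-x_jz_j^T)$, so $\Exp_\cX(sG)$ has the orthonormal basis
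\begin{equation}\label{eq:geo}
 \cos(s\sigma_j)\,x_j+\sin(s\sigma_j)\,z_j,\qquad j=1,\dots,k,
\end{equation}
with unit vectors $x_j\in\cX$ and $z_j\in\cX^\perp$.

\paragraph{Principal angles.}
The SVD of $Y^TX$ gives orthonormal bases $(x_j)$ of $\cX$ and $(y_j)$ of $\cY$ with $x_j^Ty_j=\cos\theta_j$ and $x_i^Ty_j=0$ for $i\ne j$. Here $0\le\theta_1\le\dots\le\theta_k\le\pi/2$ are the principal angles. Writing $y_j=\cos(\theta_j)x_j+\sin(\theta_j)z_j$ produces a geodesic \eqref{eq:geo} from $\cX$ to $\cY$ with $\sigma_j=\theta_j$. It is a shortest one, so $\dist^2(\cX,\cY)=\sum_j\theta_j^2$. If $\theta_k<\pi/2$, it is the only shortest one and its initial velocity is denoted by $\Log_\cX(\cY)$. Running it backwards shows that its final velocity is $-\Log_\cY(\cX)$.

\paragraph{Comparing two geodesics.}
The following lemma takes the place of Toponogov's theorem.

\begin{tcolorbox}
\begin{lemma}\label{lem:exp}
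For all tangent vectors $G,H$ at $\cX$,
\[
 \dist\bigl(\Exp_\cX(G),\Exp_\cX(H)\bigr)\le\|G-H\|.
\]
\end{lemma}
\end{tcolorbox}

\begin{proof}
Consider the orthogonal matrices $Q(s)=e^{s\widehat G}e^{(1-s)\widehat H}$ for $0\le s\le1$. The curve $Q(s)\cX$ joins the two points, and
\[
 \dot Q=e^{s\widehat G}\,(\widehat G-\widehat H)\,e^{(1-s)\widehat H}.
\]
Hence the skew-symmetric matrix $Q^T\dot Q$ has norm $\sqrt2\,\|G-H\|$. In the basis $[X\ X_\perp]$, each of its two off-diagonal blocks has norm $\|(QX_\perp)^T\dot QX\|$, which is the speed of the curve. The speed is therefore at most $\|G-H\|$.
\end{proof}

\paragraph{Block Rayleigh quotient.}
Evaluating $f$ in the basis \eqref{eq:geo} gives
\begin{equation}\label{eq:q}
\begin{gathered}
 f(\Exp_\cX(sG))=\sum_{j=1}^k q_j(s\sigma_j),\\
 q_j(u):=-x_j^TAx_j+(x_j^TAx_j-z_j^TAz_j)\sin^2u-(z_j^TAx_j)\sin 2u,
\end{gathered}
\end{equation}
because $-q_j(u)$ is the Rayleigh quotient of the unit vector $\cos(u)x_j+\sin(u)z_j$.

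\section{Convexity-like properties along a geodesic}

\subsection{Smoothness}

\begin{tcolorbox}
\begin{lemma}[Descent]\label{lem:descent}
Let $g=\grad f(\cX)$ and $0\le\eta\le1/\gamma$. Then
\[
 f(\Exp_\cX(-\eta g))\le f(\cX)-\tfrac{\eta}{2}\|g\|^2
 \qquad\text{and}\qquad
 \|g\|^2\le2\gamma\,(f(\cX)-f^*).
\]
\end{lemma}
\end{tcolorbox}

\begin{proof}
Each $q_j$ has the form $c+r\cos(2u-u_0)$ and takes values in $[-\lambda_1,-\lambda_n]$. Thus $|r|\le\gamma/4$ and $q_j''\le\gamma$. By \eqref{eq:q}, the function $s\mapsto f(\Exp_\cX(-sg))$ has second derivative at most $\gamma\sum_j\sigma_j^2=\gamma\|g\|^2$. Its derivative at $0$ is $-\|g\|^2$, so Taylor's formula gives the first inequality. For the second, take $\eta=1/\gamma$ and use $f\ge f^*$.
\end{proof}

\subsection{Quadratic growth and weak-quasi-convexity}

We give $\theta/\tan\theta$ the value $1$ at $\theta=0$. On $[0,\pi/2)$ this function is decreasing and at least $\cos\theta$.

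\begin{tcolorbox}
\begin{theorem}[Weak-strong convexity]\label{thm:wsc}
Suppose that the largest principal angle $\theta_k$ between $\cX$ and $\cV$ is less than $\pi/2$, and put $a(\cX)=\theta_k/\tan\theta_k$. Then
\begin{gather}
 c_Q\,\delta\,\dist^2(\cX,\cV)\le f(\cX)-f^*\le\tfrac{\gamma}{2}\dist^2(\cX,\cV),\label{eq:qg}\\
 \langle\grad f(\cX),-\Log_\cX(\cV)\rangle\ge2a(\cX)\,(f(\cX)-f^*).\label{eq:wqc}
\end{gather}
In particular,
\[
 f(\cX)-f^*\le\frac{1}{a(\cX)}\langle\grad f(\cX),-\Log_\cX(\cV)\rangle-c_Q\,\delta\,\dist^2(\cX,\cV).
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
Apply \eqref{eq:q} to the shortest geodesic from $\cV$ to $\cX$, so that $\sigma_j=\theta_j$, $x_j\in\cV$ and $z_j\in\cV^\perp$. Since $A\cV\subseteq\cV$, we have $z_j^TAx_j=0$. Along this geodesic, $f-f^*$ therefore equals
\[
 h(s)=\sum_jd_j\sin^2(s\theta_j),\qquad d_j:=x_j^TAx_j-z_j^TAz_j .
\]
Here $\delta\le d_j\le\gamma/2$, because $x_j^TAx_j\in[\lambda_k,\lambda_1]$ and $z_j^TAz_j\in[\lambda_n,\lambda_{k+1}]$. At $s=1$ the geodesic reaches $\cX$ with velocity $-\Log_\cX(\cV)$. Hence
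\begin{equation}\label{eq:two}
\begin{aligned}
 f(\cX)-f^*&=h(1)=\sum_jd_j\sin^2\theta_j,\\
 \langle\grad f(\cX),-\Log_\cX(\cV)\rangle&=h'(1)=2\sum_j\frac{\theta_j}{\tan\theta_j}\,d_j\sin^2\theta_j .
\end{aligned}
\end{equation}
Now \eqref{eq:qg} follows from $2\theta_j/\pi\le\sin\theta_j\le\theta_j$, and \eqref{eq:wqc} from $\theta_j/\tan\theta_j\ge a(\cX)$. Together they give $h'(1)/a(\cX)\ge2h(1)\ge h(1)+c_Q\delta\dist^2(\cX,\cV)$, which is the last claim.
\end{proof}

\section{Convergence of steepest descent}

For the iterates \eqref{eq:sd}, abbreviate
\[
 D_t=\dist(\cX_t,\cV),\qquad \Delta_t=f(\cX_t)-f^*,\qquad g_t=\grad f(\cX_t).
\]
Suppose that $\theta_k(\cX_t,\cV)<\pi/2$. Apply Lemma~\ref{lem:exp} with $G=-\eta_tg_t$ and $H=\Log_{\cX_t}(\cV)$, expand the square, and use \eqref{eq:wqc}. For $\eta_t\ge0$ this gives
\begin{equation}\label{eq:step}
 D_{t+1}^2\le\|\eta_tg_t+\Log_{\cX_t}(\cV)\|^2\le D_t^2-4\eta_t\,a(\cX_t)\,\Delta_t+\eta_t^2\|g_t\|^2 .
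\end{equation}

\subsection{Linear rate with a positive eigengap}

\begin{tcolorbox}
\begin{theorem}\label{thm:linear}
Assume $\dist(\cX_0,\cV)<\pi/2$ and put $C=\cos(\dist(\cX_0,\cV))$. If $0<\eta\le\eta_t\le C/\gamma$ for all $t$, then
\[
 \dist^2(\cX_t,\cV)\le(1-2c_Q\,C\,\delta\,\eta)^t\,\dist^2(\cX_0,\cV).
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
If $D_t\le D_0$, then $\theta_k(\cX_t,\cV)\le D_0<\pi/2$ and so $a(\cX_t)\ge C$. By Lemma~\ref{lem:descent}, $\eta_t^2\|g_t\|^2\le2\eta_t^2\gamma\Delta_t\le2\eta_tC\Delta_t$. Thus \eqref{eq:step} and \eqref{eq:qg} yield
\[
 D_{t+1}^2\le D_t^2-2\eta_tC\Delta_t\le(1-2c_QC\delta\eta)\,D_t^2 .
\]
The factor lies in $(0,1]$ because $\delta\eta\le1/2$. In particular $D_{t+1}\le D_0$, and the theorem follows by induction.
\end{proof}

\subsection{Function values without an eigengap}

\begin{tcolorbox}
\begin{theorem}\label{thm:gapless}
In the setting of Theorem~\ref{thm:linear}, let the step size $\eta_t=\eta$ be constant. Then
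\[
 f(\cX_t)-f^*\le\frac{\gamma+1/\eta}{4\,(Ct+1)}\,\dist^2(\cX_0,\cV).
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
We have just seen that \eqref{eq:step} holds at every step $i$, with $a(\cX_i)\ge C$. By Lemma~\ref{lem:descent}, $\eta^2\|g_i\|^2\le2\eta(\Delta_i-\Delta_{i+1})$, so $\Delta_i$ is nonincreasing. Summing \eqref{eq:step} over the steps $i<t$ gives
\[
 D_t^2+2\eta\Delta_t+4\eta Ct\,\Delta_t\le D_0^2+2\eta\Delta_0 .
\]
By \eqref{eq:qg}, $D_t^2\ge2\Delta_t/\gamma\ge2\eta\Delta_t$ and $2\Delta_0\le\gamma D_0^2$. Hence $4\eta(Ct+1)\Delta_t\le(1+\eta\gamma)D_0^2$.
\end{proof}

\begin{remark}
The bound proved in \cite[Thm.~14]{AV} is the same with $2\gamma$ in place of $\gamma$. The factor $Ct+1$ is misplaced in the displayed statement there, but appears in the denominator at the end of the proof.
\end{remark}

\subsection{Almost every initial subspace}\label{sec:angle}

The results of \cite{AV} listed in the introduction are now proved. Since Lemma~\ref{lem:exp} has no restriction on distances, the hypothesis $D_0<\pi/2$ served only to keep $\theta_k(\cX_t,\cV)$ away from $\pi/2$. A product of two rotations also controls this angle directly, if its speed is measured in the spectral norm.

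\begin{tcolorbox}
\begin{proposition}\label{prop:angle}
Let $\theta_k(\cX,\cV)\le\varphi<\pi/2$ and $0\le\eta\le\cos(\varphi)/\gamma$. Then $\cX_+=\Exp_\cX(-\eta\grad f(\cX))$ satisfies $\theta_k(\cX_+,\cV)\le\varphi$.
\end{proposition}
\end{tcolorbox}

\begin{proof}
If $\varphi=0$, then $\cX_+=\cX=\cV$, so assume $\varphi>0$. Put $P=XX^T$ and $G=-\grad f(\cX)=2(I-P)AX$. Adding a multiple of $I$ to $A$ changes neither $G$ nor $\gamma$, so we may assume $\lambda_k=0$. Let $J$ be the reflection equal to $I$ on $\cV$ and to $-I$ on $\cV^\perp$. Then $B:=AJ=JA$ satisfies $0\preceq B\preceq\frac\gamma2I$.

Let $K$ be the skew-symmetric matrix associated with the tangent vector $\Log_\cV(\cX)$. Then $\cX=e^K\cV$, $\|K\|_2\le\varphi$ and $JK=-KJ$. Since $2P-I=e^KJe^{-K}$ and $\widehat G=A(2P-I)-(2P-I)A$, we have
\[
 W:=e^{-K}\widehat Ge^K=e^{-K}Ae^KJ-Je^{-K}Ae^K=e^{-K}Be^{-K}-e^KBe^K
\]
and $\cX_+=e^{\eta\widehat G}e^K\cV=e^Ke^{\eta W}\cV$. For a unit vector $v\in\cV$, the curve $e^{sK}e^{s\eta W}v$ lies on the unit sphere and has velocity $e^{sK}(K+\eta W)e^{s\eta W}v$. Thus every unit vector of $\cX_+$ makes an angle of at most $\|K+\eta W\|_2$ with $\cV$, which means that
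\[
 \theta_k(\cX_+,\cV)\le\|K+\eta W\|_2 .
\]

To bound this norm, write $K=\mathrm{i}T$, where $T$ is Hermitian with spectrum in $[-\varphi,\varphi]$. Set $S_\pm=\sin(\varphi I\pm T)=\sin\varphi\cos T\pm\cos\varphi\sin T$. Substituting $e^{\pm K}=\cos T\pm\mathrm{i}\sin T$ gives $K+\eta W=\mathrm{i}M$ with
\begin{align*}
 M&=T-2\eta\,\bigl(\sin(T)\,B\cos(T)+\cos(T)\,B\sin(T)\bigr)\\
  &=T+\frac{2\eta}{\sin2\varphi}\,(S_-BS_--S_+BS_+)
  \;\preceq\;T+\frac{S_-^2}{2\sin\varphi}.
\end{align*}
The last step uses $0\preceq B\preceq\frac\gamma2I$ and $\eta\gamma\le\cos\varphi$. For $0\le u\le2\varphi$ we have $0\le\sin u\le u$ and $\sin u\le2\sin(u/2)\le2\sin\varphi$. Therefore $S_-^2\preceq2\sin\varphi\,(\varphi I-T)$, and $M\preceq\varphi I$. As $\mathrm{i}M$ is real and skew-symmetric, the spectrum of $M$ is symmetric about $0$. Hence $\|K+\eta W\|_2=\|M\|_2\le\varphi$.
\end{proof}

\begin{corollary}\label{cor:global}
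Theorems~\ref{thm:linear} and~\ref{thm:gapless} hold under the weaker hypothesis $\theta_k(\cX_0,\cV)<\pi/2$, with $C=\cos(\theta_k(\cX_0,\cV))$ in both the step size and the rate.
\end{corollary}

\begin{proof}
Take $\varphi=\theta_k(\cX_0,\cV)$. By Proposition~\ref{prop:angle} and induction, $\theta_k(\cX_t,\cV)\le\varphi$ for all $t$. So \eqref{eq:step} holds at every step with $a(\cX_t)\ge C$, and the rest of both proofs is unchanged.
\end{proof}

With $\cV=\myspan(V)$, the hypothesis of Corollary~\ref{cor:global} says that $\det(V^TX_0)\neq0$. It holds for almost every $\cX_0\in\Gr(n,k)$.

\section{Conclusion and future work}

Weak-strong convexity of the block Rayleigh quotient and the two convergence rates of \cite{AV} follow from the scalar formula \eqref{eq:q} and the explicit path of Lemma~\ref{lem:exp}. A path of the same kind also removes the restriction on the initial distance.

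The admissible step size in Corollary~\ref{cor:global} still depends on the unknown initial angle and tends to zero as that angle approaches $\pi/2$. A non-asymptotic rate from a random start with the fixed step $1/\gamma$ would need a further idea.

\end{document}
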